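# A note on relative proximal errors in arbitrary splitting methods, and on their exact price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods that tolerate relative errors have been designed one method, or one family, at a time. We do this for all fixed-step splitting methods at once. Suppose that such a method meets a distance or gap guarantee using exact proximal steps. Then a single explicit scheme meets the same guarantee, up to an arbitrarily small loss, when every step has a fixed relative error $\sigma<1$. The number of iterations grows by a constant factor, plus one additive logarithm. For methods making two calls per iteration, the factor can be taken arbitrarily close to $(1+\sigma\sqrt{2-\sigma^2})/(1-\sigma^2)$. A lower bound for all deterministic methods shows that this constant is optimal and that the logarithm is necessary.

## 1. Introduction

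We study the problem
$$\min_{x\in\mathbb R^d}\{F(x)\equiv g_1(x)+\dots+g_m(x)\},\tag{1}$$
where $m\ge2$ and each $g_i$ is closed, proper, $\mu_i$-strongly convex and $L_i$-smooth, with $0\le\mu_i<L_i\le\infty$. A splitting method accesses each term separately, through gradient or proximal steps.

Proximal steps often require an inner solver. The generic way to preserve a guarantee is to tighten the inner tolerance along with the target accuracy. Even with a linearly convergent solver, this multiplies the work by a logarithm. Barré, Taylor and Bach [2] showed that a fixed *relative* tolerance suffices for an accelerated forward-backward method that reuses the dual output of the solver.

We ask whether this is special to their method, and what a relative tolerance must cost. With their error criterion at level $\sigma\in(0,1)$, the answer is governed by
$$\vartheta=\frac{\sigma}{\sqrt{2-\sigma^2}},\qquad \rho=\frac{\vartheta}{1-\vartheta},\qquad \chi=1+2\rho=\frac{1+\sigma\sqrt{2-\sigma^2}}{1-\sigma^2}.\tag{2}$$
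We show that $N$ exact iterations of a fixed-step method with $p$ calls per iteration can be matched by about $(1+p\rho)N$ inexact ones. For $p=2$, as in forward-backward and Douglas–Rachford schemes, the factor is $\chi$, and no smaller universal factor is possible.

**Relation to previous works.** Relative errors have been treated for proximal point methods [21], their accelerated versions [16, 3, 5], forward-backward methods [2], projective splitting [12], and Douglas–Rachford splitting [13]. The framework of [1] covers splittings that are preconditioned proximal point iterations. Each of these analyses uses the structure of its method. The analyses of [20, 26] require decreasing absolute errors.

The closest general result is the transfer theorem of [14]. It applies to arbitrary first-order algorithms, but concerns absolute oracle errors, and its loss grows linearly with the number of calls. By contrast with our result, a fixed relative error in a gradient, given without a dual certificate, worsens the exponent of the accelerated rate [25].

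Several of our tools are borrowed:

- We start from performance estimation certificates [11, 23], whose multipliers form doubly hyperdominant matrices [27].
- Rebuilding a method from a certificate follows [10, 22]; see [15] for a control-theoretic approach.
- Our averaging step is Nesterov's [18], read as in [8].
- The lower bound uses a resisting oracle [17].

**Paper organization and contribution.** Section 2 defines the errors, methods and guarantees. Section 3 contains the transfer theorem (Theorem 3), the algorithm and the proofs. Section 4 gives examples, and Section 5 proves the lower bound (Theorem 9). Theorems 3 and 9 are the contributions of this note, and we know of no earlier version of either.

**Notations.** We write $\mathcal F_{\mu,L}$ for the class of closed proper $\mu$-strongly convex $L$-smooth functions, and $h^*$ for the conjugate of $h$. For $a\in\mathbb R^r$, $x\in\mathbb R^d$, $s\in(\mathbb R^d)^r$ and a symmetric $r\times r$ matrix $P$, we set
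$$a^\top s=\sum_j a_js_j,\qquad a\otimes x=(a_1x,\dots,a_rx),\qquad \|s\|_P^2=\sum_{j,l}P_{jl}\langle s_j,s_l\rangle .$$
Matrices act blockwise on $(\mathbb R^d)^r$, and $\|P\|$ is the spectral norm.

## 2. Background results

### 2.1 Smooth strongly convex functions

Let $\gamma_i=1/(L_i-\mu_i)$. A function $g_i$ belongs to $\mathcal F_{\mu_i,L_i}$ exactly when $g_i-\frac{\mu_i}2\|\cdot\|^2$ is the Moreau envelope, with parameter $\gamma_i$, of some $h_i\in\mathcal F_{0,\infty}$ [4, Chapter 18]. For $\gamma_i=0$, the envelope is $h_i$ itself. We then have
$$u\in\partial g_i(x)\iff u-\mu_ix\in\partial h_i\big(x-\gamma_i(u-\mu_ix)\big).$$
A proximal step of size $\lambda$ on $g_i$ is therefore a proximal step of size $\gamma_i+\lambda/(1+\lambda\mu_i)$ on $h_i$. A gradient evaluation is a proximal step of size $\gamma_i$ on $h_i$. We refer to both as *calls* to $h_i$.

For $s=(x,u_1,\dots,u_{m-1})$, put $u_m=-\sum_{i<m}u_i$ and define $a_i,b_i\in\mathbb R^m$ by
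$$a_i^\top s=u_i-\mu_ix,\qquad b_i^\top s=x-\gamma_i(u_i-\mu_ix).\tag{3}$$
Then $s$ is a primal-dual solution of (1) if and only if $a_i^\top s\in\partial h_i(b_i^\top s)$ for all $i$.

### 2.2 A notion of approximate proximal step

For $h\in\mathcal F_{0,\infty}$, let $\mathrm{FY}(x,v)=h(x)+h^*(v)-\langle x,v\rangle\ge0$. The primal-dual gap of the proximal problem at $z$ is
$$\mathrm{PD}_{\lambda h}(x,v;z)=\lambda\,\mathrm{FY}(x,v)+\tfrac12\|x+\lambda v-z\|^2 .$$

**Definition 1.** A *$\sigma$-approximate call* to $h$, with step size $\lambda>0$ and warm start $(y,u)$, returns any pair $(x,v)$ such that
$$\mathrm{PD}_{\lambda h}(x,v;y+\lambda u)\le\tfrac{\sigma^2}2\big(\|x-y\|^2+\lambda^2\|v-u\|^2\big).\tag{4}$$

With $e_\pm=(x-y)\pm\lambda(v-u)$, condition (4) has the two equivalent forms
$$\mathrm{FY}(x,v)+\langle x-y,v-u\rangle+\tfrac{1-\sigma^2}2\big(\tfrac1\lambda\|x-y\|^2+\lambda\|v-u\|^2\big)\le0,\tag{5}$$
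$$4\lambda\,\mathrm{FY}(x,v)+(2-\sigma^2)\|e_+\|^2\le\sigma^2\|e_-\|^2.\tag{6}$$

For $\mu=0$ and $u=-f'(y)$, this is the criterion of [2] with $\sigma_k=\zeta_k=\sigma$ and $\xi_k=0$. For $\mu>0$, their right-hand side is $\frac{\sigma^2}2(t^2\|x-y\|^2+\|e_+-t(x-y)\|^2)$ for some $t\in(0,1)$. This expression is convex in $t$ and is at most $\sigma^2\mathrm{PD}$ at $t=0$. Their criterion therefore implies (4), which is the case $t=1$.

Let $(x^\circ,v^\circ)$ be the exact answer. Since $2\,\mathrm{PD}\ge\|x-x^\circ\|^2+\lambda^2\|v-v^\circ\|^2$, the triangle inequality gives (4) as soon as
$$2\,\mathrm{PD}\le\big(\tfrac\sigma{1+\sigma}\big)^2\big(\|y-x^\circ\|^2+\lambda^2\|u-v^\circ\|^2\big).$$
The inner solver thus only needs to gain a constant factor on its warm start.

### 2.3 Fixed-step methods and their guarantees

Fix a $p$-periodic pattern $i(k)\in\{1,\dots,m\}$ that visits every function, so that $p\ge2$. An *iteration* consists of $p$ consecutive calls. Fix also step size ranges $[\lambda_i^-,\lambda_i^+]\subset(0,\infty)$. Taking $\lambda_i^\pm=\gamma_i$ means that only gradients of $g_i$ are used.

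A *fixed-step method* computes, for $k=1,\dots,n=pN$, the exact pairs
$$v_k\in\partial h_{i(k)}(x_k),\qquad x_k+\lambda_kv_k=\sum_{j<k}H_{kj}v_j .\tag{7}$$
The coefficients $H_{kj}$ and the step sizes $\lambda_k\in[\lambda^-_{i(k)},\lambda^+_{i(k)}]$ do not depend on the instance. We place the starting point at the origin by translating $x$ and adding to the $g_i$ linear terms that sum to zero.

The method outputs $\bar z\in(\mathbb R^d)^r$, whose blocks are fixed linear combinations of the $v_k$. For each $i$, it also outputs a fixed convex combination $\bar x_i$ of the $x_k$ with $i(k)=i$.

Given linearly independent $a_i,b_i\in\mathbb R^r$ for each $i$, let
$$D_i(x;s)=h_i(x)-h_i(b_i^\top s)-\langle a_i^\top s,\,x-b_i^\top s\rangle .$$

**Definition 2.** Let $\omega\in\mathbb R^m_+$ and $W,P\succeq0$. A method *meets the guarantee* $(\omega,W,P)$ if
$$\sum_i\omega_iD_i(\bar x_i;s)+\tfrac12\|\bar z-s\|_W^2\le\tfrac12\|s\|_P^2\tag{8}$$
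holds for all $d$ and all $h_1,\dots,h_m\in\mathcal F_{0,\infty}$, in one of two senses.

- *At solutions:* the vectors $a_i,b_i$ are those of (3), and $s$ is any primal-dual solution.
- *Uniformly:* the vectors $a_i,b_i$ need not be those of (3), and $s$ is any point with $b_i^\top s\in\operatorname{dom}h_i$ for all $i$.

Terms with zero weight are omitted throughout. The first sense covers primal and dual distances to a solution, and Bregman gaps. The second covers Lagrangian gaps, and objective bounds that hold against every comparison point (Section 4.1).

## 3. An inexact counterpart of every fixed-step method

**Theorem 3.** *Suppose that a fixed-step method with exact calls meets $(\omega,W,P)$ in $N$ iterations. Let $\sigma\in(0,1)$, $\eta\in(0,1]$ and $\varepsilon>0$. Then Algorithm 1 can be tuned to meet $(\omega,W,P+\varepsilon I)$, in the same sense, with arbitrary $\sigma$-approximate calls. It uses the same pattern and step size ranges, and at most*
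$$\big(1+(1+\eta)p\rho\big)N+\frac{3\chi}{\eta}\ln\Big(1+\frac\Gamma\varepsilon\Big)+1\tag{9}$$
*iterations. Here*
$$\Gamma=C\Big(\|P\|+\ell\,(pN)^2\big(\|W\|+\max_i\omega_i\big)\Big),\qquad \ell=\max_i\max\{\lambda_i^+,1/\lambda_i^-\},$$
*and $C$ depends only on the vectors $a_i,b_i$.*

For polynomial rates, $\Gamma/\varepsilon$ is polynomial in $N$. With $p=2$ and $\eta=\sqrt{(\ln N)/N}$, the bound (9) becomes $\chi N+O(\sqrt{N\ln N})$.

### 3.1 Algorithm

The algorithm is tuned by three scalars per call.

**Definition 4.** Let $P_0\succeq0$, and let $(\delta_k,\alpha_k,\beta_k)_{1\le k\le n}$ be nonnegative. At call $k$, write $a,b,\lambda^\pm$ for $a_{i(k)},b_{i(k)},\lambda^\pm_{i(k)}$, and set
$$A_k=\sum_{j\le k,\ i(j)=i(k)}\delta_j,\qquad P_k=P_{k-1}-\delta_k(ab^\top+ba^\top).$$
The sequence is a *schedule with margin* $M\ge1$ if, for all $k$,
$$\delta_k^2\le\min\{\alpha_k\beta_k,\ \lambda^+\beta_kA_k,\ \alpha_kA_k/\lambda^-\},\tag{S1}$$
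$$P_{k-1}+P_k\succeq M\,(\alpha_kaa^\top+\beta_kbb^\top).\tag{S2}$$
Its *weights* are $c_i=\sum_{k:\,i(k)=i}\delta_k$.

These are second-order cone and semidefinite constraints. Schedules with given $P_0$, $n$ and $M$ therefore form a convex set, and can be found by convex programming. All their matrices are positive semidefinite, since $2P_{k-1}$ and $2P_k$ dominate the matrices $\alpha_kaa^\top+\beta_kbb^\top\pm\delta_k(ab^\top+ba^\top)\succeq0$, respectively.

> **An inexact splitting method (Algorithm 1)**
>
> **Input:** a tolerance $\sigma\in(0,1)$ and a schedule with margin $\chi$.
>
> **Initialization:** $z_0=0\in(\mathbb R^d)^r$, and $\bar x_i=\bar v_i=0$ for all $i$.
>
> **Run:** for $k=1,\dots,n$, let $i=i(k)$. If $\delta_k=0$, set $z_k=z_{k-1}$. Otherwise:
>
> 1. Set $\tau=\max\{\delta_k/\beta_k,\ \lambda^-\delta_k/A_k\}$, and let $\lambda$ be the point of $[\lambda^-,\lambda^+]$ closest to $\tau$.
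> 2. Set $\theta=\min\{1,\lambda/\tau\}$ and $\theta'=\min\{1,\tau/\lambda\}$.
> 3. Set $y=(1-\theta)\bar x_i+\theta\,b^\top z_{k-1}$ and $u=(1-\theta')\bar v_i+\theta'a^\top z_{k-1}$.
> 4. Obtain $(x,v)$ by a $\sigma$-approximate call to $h_i$, with step size $\lambda$ and warm start $(y,u)$.
> 5. Update $\bar x_i\leftarrow\bar x_i+\frac{\delta_k}{\theta A_k}(x-\bar x_i)$ and $\bar v_i\leftarrow\bar v_i+\frac{\delta_k}{\theta'A_k}(v-\bar v_i)$.
> 6. Let $z_k$ solve $P_k(z_k-z_{k-1})=-\delta_k\big(a\otimes\frac{x-y}\theta+b\otimes\frac{v-u}{\theta'}\big)$.
>
> **Output:** $\bar z=z_n$ and $\bar x_1,\dots,\bar x_m$.

The state consists of $r+2m$ vectors, whatever the memory of the original method. Step 6 is an $r\times r$ linear system. It plays the role of the extragradient correction in [21, 16, 2].

Let $c_{i,k}$ be the weight of $h_i$ after $k$ calls. Using the values of $\bar x_i,\bar v_i$ at that time, define
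$$G_i(x,v;s)=h_i(x)+h_i^*(v)-\langle a_i^\top s,x\rangle-\langle v,b_i^\top s\rangle+\langle a_i^\top s,b_i^\top s\rangle,$$
$$\Phi_k(s)=\sum_ic_{i,k}\,G_i(\bar x_i,\bar v_i;s)+\tfrac12\|s-z_k\|_{P_k}^2 .$$

**Theorem 5.** *The system in step 6 has a solution, and $\Phi_k(s)\le\Phi_{k-1}(s)$ for all $k\ge1$ and all $s\in(\mathbb R^d)^r$.*

The proof is given in Section 3.2. We say that a schedule *certifies* $(\omega,W,P)$ if $P_0=P$, $P_n\succeq W$ and $c_i\ge\omega_i$ for all $i$. In the uniform case, we require $c_i=\omega_i$.

**Corollary 6.** *Algorithm 1 meets every guarantee certified by its schedule.*

*Proof.* Theorem 5 gives $\Phi_n(s)\le\Phi_0(s)=\frac12\|s\|_P^2$. The Fenchel–Young inequality gives $G_i(\bar x_i,\bar v_i;s)\ge D_i(\bar x_i;s)$. At a solution we also have $D_i\ge0$, so $c_i$ may be lowered to $\omega_i$. ∎

Errors enter only through the margin. The next proposition shows that margin can be bought with time. The one after it shows that every exact method provides a schedule to start from.

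**Proposition 7.** *Consider a schedule with margin $1$ and $N$ iterations, whose matrices $P_0,\dots,P_n$ have norm at most $\Gamma>0$. For all $\eta\in(0,1]$ and $\varepsilon>0$, there is a schedule with margin $\chi$, the same weights, initial matrix $P_0+\varepsilon I$ and final matrix $P_n+\varepsilon I$. Its number of iterations is at most (9).*

**Proposition 8.** *If a fixed-step method meets $(\omega,W,P)$ in $N$ iterations, then this guarantee is certified by a schedule with margin $1$ and $N$ iterations. Its matrices have norm at most the quantity $\Gamma$ of Theorem 3.*

*Proof of Theorem 3.* Apply Proposition 8, then Proposition 7, then Corollary 6. ∎

### 3.2 Proof of Theorem 5

Assume $\delta_k>0$, and drop the indices of $\delta_k,\alpha_k,\beta_k,A_k,h_i,G_i$. By (S1),
$$\delta/\tau\le\beta,\qquad \delta\tau\le\alpha,\qquad \lambda^-\delta/A\le\tau\le\lambda^+A/\delta .$$
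Hence $\theta,\theta'\in[\delta/A,1]$, one of them equals $1$, and $\tau=\lambda\theta'/\theta$. Write $\bar x,\bar v$ for the averages before the call and $\bar x^+,\bar v^+$ for those after it. Put
$$X=\frac{x-y}\theta,\quad V=\frac{v-u}{\theta'},\quad \hat x=b^\top z_{k-1}+X,\quad \hat v=a^\top z_{k-1}+V,\quad \hat\epsilon=\frac{\mathrm{FY}(x,v)}{\theta\theta'} .$$
Then $x=(1-\theta)\bar x+\theta\hat x$ and $A\bar x^+=(A-\delta)\bar x+\delta\hat x$. The dual variables satisfy the same identities with $\theta'$.

**Function values.** Suppose that $\theta'=1$, so that $\hat v=v$. We add the following relations:

- convexity of $h$, with weight $A$:
$$h(\bar x^+)\le\big(1-\tfrac\delta{\theta A}\big)h(\bar x)+\tfrac\delta{\theta A}h(x);$$
- convexity of $h^*$, with weight $A$:
$$h^*(\bar v^+)\le\big(1-\tfrac\delta A\big)h^*(\bar v)+\tfrac\delta Ah^*(v);$$
- the definition of $\mathrm{FY}$, with weight $\delta/\theta$:
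$$h(x)+h^*(v)=\mathrm{FY}(x,v)+\langle v,x\rangle;$$
- the Fenchel–Young inequality, with weight $\delta(1-\theta)/\theta$:
$$\langle v,\bar x\rangle\le h(\bar x)+h^*(v).$$

The sum is
$$A\big(h(\bar x^+)+h^*(\bar v^+)\big)\le(A-\delta)\big(h(\bar x)+h^*(\bar v)\big)+\delta\big(\hat\epsilon+\langle\hat v,\hat x\rangle\big).$$
The case $\theta=1$ follows by exchanging the primal and dual variables. At the first call to $h$ with $\delta>0$, we have $A=\delta$ and $\theta=\theta'=1$, so the initial averages do not appear. Adding the affine terms of $G$ gives
$$A\,G(\bar x^+,\bar v^+;s)\le(A-\delta)\,G(\bar x,\bar v;s)+\delta\big(\hat\epsilon+\langle\hat v-a^\top s,\hat x-b^\top s\rangle\big).\tag{10}$$

**Error criterion.** Dividing (5) by $\theta\theta'$ gives the same inequality for $(\hat\epsilon,X,V)$ with step size $\tau$. Write it in the form (6), with $\hat e_\pm=X\pm\tau V$, and divide by $\sigma\sqrt{2-\sigma^2}\le1$. Since $\hat\epsilon\ge0$, we obtain
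$$4\tau\hat\epsilon\le\vartheta\|\hat e_-\|^2-\vartheta^{-1}\|\hat e_+\|^2 .\tag{11}$$

**Quadratic terms.** Let $q_\pm=b\pm\tau a$ and $\kappa=\delta/(2\tau)$. Then
$$P_{k-1}-P_k=\kappa(q_+q_+^\top-q_-q_-^\top),\qquad \kappa(q_+q_+^\top+q_-q_-^\top)\preceq\alpha aa^\top+\beta bb^\top .$$
Condition (S2) with $M=1+2\rho$ therefore gives
$$P_{k-1}\succeq\kappa\big((1+\rho)q_+q_+^\top+\rho\,q_-q_-^\top\big).$$
Define $\Psi(s)=\|s-z_{k-1}\|^2_{P_{k-1}}-2\delta\langle\hat v-a^\top s,\hat x-b^\top s\rangle$ and $t_\pm=q_\pm^\top(s-z_{k-1})$. We have
$$\begin{aligned}\Psi(s)&\ge\kappa\Big((1+\rho)\|t_+\|^2-\|\hat e_+-t_+\|^2+\rho\|t_-\|^2+\|\hat e_--t_-\|^2\Big)\\&\ge\kappa\Big(\tfrac\rho{1+\rho}\|\hat e_-\|^2-\tfrac{1+\rho}\rho\|\hat e_+\|^2\Big)\ \ge\ 2\delta\hat\epsilon .\end{aligned}$$
The second inequality minimizes over $t_\pm$. The third uses (11) and $\rho/(1+\rho)=\vartheta$.

Thus $\Psi$ is a quadratic function with Hessian $2P_k$ that is bounded below. It has a minimizer, and its optimality condition is the system in step 6. It follows that $\Psi(s)\ge2\delta\hat\epsilon+\|s-z_k\|^2_{P_k}$. Combining half of this inequality with (10) proves the theorem. ∎

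### 3.3 Proof of Proposition 7

We average delayed copies of the schedule. At any time, the copies that are waiting contribute to the left side of (S2) but not to its right side, which creates the margin. Randomness only serves to describe this average; the resulting schedule is deterministic.

Set
$$\Delta=(1+\eta)p\rho,\qquad \kappa=\frac{\ln(1+\eta)}{p+\Delta},\qquad B=\frac1\kappa\ln\Big(1+\frac\Gamma\varepsilon\Big),$$
and let $Z$ have density $\frac\kappa2e^{-\kappa|z|}$ on $\mathbb R$. For $1\le j\le n$, let $T_j$ be the smallest integer $t\equiv j\pmod p$ with $t\ge(1+\Delta)j+Z$. Then $T_j-j$ is a multiple of $p$ that is nondecreasing in $j$, so $T_1<\dots<T_n$.

The delayed copy uses the triple $(\delta_j,\alpha_j,\beta_j)$ at time $T_j$, and zero triples at all other times $t\in\mathbb Z$. It follows the periodic pattern, satisfies (S1), and has the original weights. Its matrix at time $t$ is $P_{J_t}$, where $J_t=\#\{j:T_j\le t\}$.

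Fix $t$. For $1\le j\le n$ with $j\equiv t\pmod p$, put $y=t-(1+\Delta)j$. The definitions of $T_{j-1},T_j,T_{j+1}$ give
$$(J_{t-1},J_t)=\begin{cases}(j-1,\,j-1)&\text{if }Z\in(y,\ y+\Delta],\\ (j-1,\,j)&\text{if }Z\in(y-p,\ y],\\ (j,\,j)&\text{if }Z\in(y-p-\Delta,\ y-p].\end{cases}$$
Since $p\ge2$, these pairs are distinct for different $j$, so all these events are disjoint.

The middle event is $\{T_j=t\}$; let $w_j$ be its probability. The density of $Z$ varies by a factor of at most $1+\eta$ over a distance $p+\Delta$. Each outer event therefore has probability at least $\frac{\Delta}{(1+\eta)p}w_j=\rho w_j$. All the $P_j$ are positive semidefinite, so
$$\mathbb E\,[P_{J_{t-1}}+P_{J_t}]\succeq(1+2\rho)\sum_jw_j(P_{j-1}+P_j)\succeq\chi\sum_jw_j(\alpha_jaa^\top+\beta_jbb^\top).\tag{12}$$

Let $(\delta'_t,\alpha'_t,\beta'_t)$ be the expectation of the delayed copy conditional on $\mathcal E=\{|Z|\le B\}$. It satisfies (S1) by convexity and has the original weights. Starting from $P_0+\varepsilon I$, its matrices are $P'_t=\mathbb E[P_{J_t}\mid\mathcal E]+\varepsilon I$.

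The complement of $\mathcal E$ contributes at most $2\Gamma\Pr(\mathcal E^c)I=2\varepsilon\Pr(\mathcal E)I$ to the left side of (12). Its contribution to the right side is positive semidefinite. Dividing by $\Pr(\mathcal E)$ gives
$$P'_{t-1}+P'_t\succeq\chi(\alpha'_taa^\top+\beta'_tbb^\top),$$
which is (S2) with margin $\chi$.

On $\mathcal E$, we have $-B\le T_j-j<\Delta n+B+p$. After a time shift by a multiple of $p$, the new schedule fits in at most $(1+\Delta)N+2B/p+1$ iterations. Finally, $(p+\Delta)/p\le\chi$ and $\ln(1+\eta)\ge2\eta/3$, which gives (9). ∎

### 3.4 Proof of Proposition 8

By (7), each $x_k$ is a formal linear combination of $v_1,\dots,v_k$. Call $k$ is *redundant* if its input is formally equal to $x_j+\lambda_kv_j$ for an earlier call $j$ to the same function. It then returns $(x_j,v_j)$. We delete such calls in increasing order, substituting $v_j$ for $v_k$. They receive zero triples at the end, which is allowed because the matrices of a schedule are positive semidefinite.

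Let $K_i$ be the set of remaining calls to $h_i$, and write $\bar x_i=\sum_{k\in K_i}\pi_kx_k$.

**Step 1: existence of multipliers.** Treat the blocks of $s$, the vectors $v_k$ and real numbers $\varphi_k$ as variables. For $k\in K_i$, put $\tilde x_k=x_k-b_i^\top s$ and $\tilde v_k=v_k-a_i^\top s$. Give each function an extra index $\star$, with $\tilde x_\star=\tilde v_\star=0$ and $\varphi_\star=0$. Consider the inequalities
$$\varphi_l-\varphi_j+\langle\tilde v_j,\tilde x_j-\tilde x_l\rangle\ge0,\qquad j\ne l\text{ in }K_i\cup\{\star\},\tag{13}$$
omitting those with $j=\star$ in the uniform case.

Suppose that (13) holds and that the blocks of $s$ and the $v_k$ are linearly independent. Then so are the $\tilde x_k$. Let $\tilde h_i$ be affine on the simplex with vertices $\tilde x_j$, $j\in K_i\cup\{\star\}$, with values $\varphi_j$, and infinite elsewhere. By (13), the method generates exactly these data on the functions
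$$h_i(x)=\tilde h_i(x-b_i^\top s)+\langle a_i^\top s,x\rangle .$$
Moreover, $s$ is a solution when the inequalities with $j=\star$ are present. The guarantee thus gives
$$\tfrac12\|s\|_P^2-\tfrac12\|\bar z-s\|_W^2-\sum_k\omega_{i(k)}\pi_k\varphi_k\ge0 .\tag{14}$$

We next build linearly independent data for which all of (13), including the cases $j=\star$, hold strictly. Start from orthonormal blocks of $s$ and proceed call by call. At call $k$, let $j$ range over $\star$ and the earlier calls to the same function, and set
$$\tilde h(x)=\max_j\big\{\varphi_j+\langle\tilde v_j,x-\tilde x_j\rangle+\epsilon\|x-\tilde x_j\|^2\big\}.$$
For small $\epsilon>0$, this strictly convex function has value $\varphi_j$ and gradient $\tilde v_j$ at each $\tilde x_j$. Answer call $k$ exactly using $\tilde h$, and put $\varphi_k=\tilde h(\tilde x_k)$.

If $\tilde x_k=\tilde x_j$, then $\tilde v_k=\tilde v_j$. By linear independence, either the call is redundant, or $j=\star$ and $b+\lambda_ka=0$. Both are excluded, so strict convexity makes the new inequalities strict. They remain strict after a small perturbation of $v_k$ in a new orthogonal direction. This completes the construction.

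Both (13) and (14) are linear in $\varphi$ and in the Gram matrix of $(s,v)$. We have verified Slater's condition on the convex domain of positive definite Gram matrices. The Lagrange multiplier theorem [19, Theorem 28.2] gives weights $\nu_{jl}\ge0$ such that the left side of (14) dominates the weighted sum of (13) throughout this domain. By continuity, this holds for all Gram matrices.

For each function, define a matrix indexed by $K_i$ by
$$\Lambda_{jl}=-\nu_{jl}\quad(j\ne l),\qquad \Lambda_{jj}=\sum_{l\in K_i\cup\{\star\},\ l\ne j}\nu_{jl}.$$
Its row sums are $\nu_{j\star}\ge0$. The coefficients of the free variables $\varphi_l$ must cancel, so its column sums are $\omega_i\pi_l+\nu_{\star l}\ge0$. The sum of all its entries is thus at least $\omega_i$, with equality in the uniform case. In dimension one, for all $s$ and $v$, we are left with
$$\tfrac12\|s\|_P^2-\tfrac12\|\bar z-s\|_W^2\ge\sum_i\sum_{j,l\in K_i}\Lambda_{jl}\tilde v_j\tilde x_l .\tag{15}$$

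**Step 2: elimination.** We eliminate the indices of each matrix from last to first. Let $\Lambda^k$ be the matrix remaining when $k$ is the last index. Let $t_k=\Lambda^k_{kk}$, and let $R_k$ and $C_k$ be the sums of row $k$ and column $k$.

If $t_k>0$, pass to the Schur complement $\Lambda^k_{jl}-\Lambda^k_{jk}\Lambda^k_{kl}/t_k$. Its off-diagonal entries remain nonpositive. Row sum $j$ changes by $-\Lambda^k_{jk}R_k/t_k\ge0$, and column sums behave in the same way. The sum of all entries decreases by $R_kC_k/t_k$. We set
$$\delta_k=\frac{R_kC_k}{t_k},\qquad\alpha_k=\frac{\lambda_kC_k^2}{t_k},\qquad\beta_k=\frac{R_k^2}{\lambda_kt_k}.$$
If $t_k=0$, then row $k$ and column $k$ vanish. We drop them and use the zero triple.

The entries of $\Lambda^k$ sum to $A_k$. The weights $c_i$ are therefore as required, and $0\le R_k,C_k\le\min\{t_k,A_k\}$. Since $\alpha_k\beta_k=\delta_k^2$ and $R_k^2,C_k^2\le t_kA_k$, condition (S1) holds.

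The elimination rewrites the right side of (15) as
$$\sum_{k:\,t_k>0}\frac1{t_k}\Big(\sum_j\Lambda^k_{jk}\tilde v_j\Big)\Big(\sum_l\Lambda^k_{kl}\tilde x_l\Big).\tag{16}$$
If all $v_k$ vanish, then $\bar z=0$ and term $k$ equals $\delta_k(a^\top s)(b^\top s)$. Hence (15) gives $P_n\succeq W$.

Now fix $k$ and take $v_j=0$ for all $j<k$. For any $v_k$, choose the later variables in turn so that the first factor of each later term of (16) vanishes. If $t_k=0$, then (15) gives $P_{k-1}\succeq0$, which is (S2). Otherwise it gives
$$\tfrac12\|s\|^2_{P_{k-1}}\ge\max_{v_k}\frac{(t_kv_k-C_ka^\top s)(-\lambda_kt_kv_k-R_kb^\top s)}{t_k}=\frac{(\lambda_kC_ka^\top s+R_kb^\top s)^2}{4\lambda_kt_k}.$$
This says that $2P_{k-1}\succeq\alpha_kaa^\top+\beta_kbb^\top+\delta_k(ab^\top+ba^\top)$, which is (S2) with $M=1$.

**Step 3: size of the matrices.** We have $\|P_k\|\le\|P\|+2\sum_ic_i\|a_i\|\|b_i\|$. This settles the uniform case, where $c_i=\omega_i$.

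For a guarantee at solutions, we must also bound the weights. Given $i\ne i'$, formula (3) allows us to choose $s\in\mathbb R^m$ with $a_i^\top s=b_i^\top s=1$ and $a_j^\top s=0$ for $j\notin\{i,i'\}$. The inequality $\|s\|^2_{P_n}\ge0$ then shows that every schedule starting at $P$ satisfies
$$\max_ic_i\le C'(\|P\|+\min_ic_i).\tag{17}$$
The vectors $a_i,b_i$ span $\mathbb R^m$, so $\sum_i(a_ia_i^\top+b_ib_i^\top)\succeq I/C''$ for some $C''\ge1$. Both constants depend only on these vectors. Let
$$K=(2m+1)\,C''\ell n^2\big(\|W\|+\max_i\omega_i\big).$$

If $\min_ic_i\le K$, then (17) finishes the proof. Otherwise, mix the schedule with the zero schedule so that $\min_ic_i=K$. For each $i$, some call $k_i$ to $h_i$ has $\delta_{k_i}\ge c_i/n$. By (S1), $\alpha_{k_i},\beta_{k_i}\ge K/(\ell n^2)$.

Average this schedule, with equal coefficients, with the $2m$ schedules obtained by zeroing all triples after call $k_i-1$ or after call $k_i$. The resulting weights are at least $K/(2m+1)\ge\omega_i$, and the smallest is at most $K$. By (S2), the final matrix dominates
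$$\frac1{2m+1}\sum_i(P_{k_i-1}+P_{k_i})\succeq\frac{K}{(2m+1)C''\ell n^2}\,I\succeq W .$$
This schedule certifies the guarantee, and (17) bounds its weights. ∎

## 4. Examples

### 4.1 Objective values in forward-backward methods

Let $g_1=f\in\mathcal F_{0,L}$ with $L<\infty$, and let $g_2\in\mathcal F_{\mu,\infty}$. Suppose that the last proximal point $x_N$ of a fixed-step method satisfies
$$\omega\big(F(x_N)-F(x)\big)\le\tfrac12\|x\|^2\quad\text{for all instances and all }x .\tag{18}$$
We express this as a uniform guarantee.

For $\xi=(\xi_1,\xi_2)$, let $Q(\xi)=\frac L2\|\xi_2-\xi_1\|^2+\frac\mu2\|\xi_2\|^2$ and $\widetilde F(\xi)=h_1(\xi_1)+h_2(\xi_2)+Q(\xi)$. Then $F(x)=\min_{\xi_1}\widetilde F(\xi_1,x)$. One more gradient call, at $x_N$, provides $\bar x=(\bar x_1,x_N)$ with $\widetilde F(\bar x)=F(x_N)$.

Take $s=(\xi,\xi')$, $b_i^\top s=\xi_i$ and $a_i^\top s=-\nabla_iQ(\xi')$. Expanding $Q$ gives
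$$D_1(\bar x_1;s)+D_2(\bar x_2;s)=\widetilde F(\bar x)-\widetilde F(\xi)+Q(\xi-\xi')-Q(\bar x-\xi').$$
Hence (18) implies (8) with $\omega_1=\omega_2=\omega$, $W=0$ and $\|s\|_P^2=\|\xi_2\|^2+2\omega Q(\xi-\xi')$. Theorem 3 applies.

To interpret its conclusion, move a linear term from $f$ to $g_2$ so that $f'(0)=0$. Choose $\xi=(x_\star-f'(x_\star)/L,\,x_\star)$, which minimizes $\widetilde F$ and satisfies $\|\xi\|^2\le2\|x_\star\|^2$. Choose $\xi'=\xi+\Pi(\bar x-\xi)$, where $\Pi$ projects onto the range of the Hessian of $Q$. Then $Q(\bar x-\xi')=0$.

Let $\underline q$ be the smallest positive eigenvalue of that Hessian. Since $\frac{\underline q}2\|\xi'-\xi\|^2\le\widetilde F(\bar x)-\widetilde F(\xi)$, the output of Algorithm 1 satisfies
$$F(\bar x_2)-F(x_\star)\le\frac{1+6\varepsilon}{2(\omega-2\varepsilon/\underline q)}\,\|x_\star\|^2\qquad\text{whenever }2\varepsilon<\omega\underline q .$$

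The error-free method of [2] satisfies (18), because its proof never uses the optimality of $x_\star$. The tailored analysis in [2] has slowdown $1/(1-\sigma^2)$ when $\sigma_k=\zeta_k=\sigma$. Our general factor $\chi$ is at most twice as large.

### 4.2 Distances to a solution

Theorem 3 applies directly, with $\omega=0$, to any fixed-step bound on $\|\bar z-s\|_W$ of the form (8). One example is the optimal bound for Prox-ITEM [24]. No knowledge of its proof is needed.

A schedule can also be written down by hand. Let $g_1\in\mathcal F_{1,\infty}$ and $g_2\in\mathcal F_{0,\infty}$, with $P_0=I$ and both step size ranges equal to $[\frac14,\frac12]$. At iteration $k$, take $\delta=4k-2$ for $h_1$ and then $\delta=4k$ for $h_2$. In both calls, take $\alpha=2$ and $\beta=2+\delta^2/2$.

The cumulative weights are $2k^2$ and $2k(k+1)$. Substitution verifies (S1), and shows that (S2) is an equality with $M=1$. Halving the last triple gives the final matrix $\operatorname{diag}(1+4N^2,1)$. By Proposition 7 and Corollary 6, after $N'$ iterations with both proximal steps approximate, the first block of $\bar z$ satisfies
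$$\|\bar z_1-x_\star\|^2\le\frac{\chi^2+o(1)}{4N'^2}\,\big(\|x_\star\|^2+\|u_\star\|^2\big).$$
With exact steps, rates of this order go back to [6, 9], and we believe the constant $\frac14$ to be that of [7]. Only the inexact statement is claimed here.

## 5. A matching lower bound

### 5.1 Statement

Fix $q\in(0,1)$ and set $\mu=1/L=(1-q^2)/(1+q^2)$. We consider $g_1\in\mathcal F_{\mu,L}$ and $g_2\in\mathcal F_{0,\infty}$.

The map $2\operatorname{prox}_{g_1}-\mathrm{Id}$ is $q^2$-Lipschitz, and $2\operatorname{prox}_{g_2}-\mathrm{Id}$ is nonexpansive. So $N$ exact Peaceman–Rachford iterations, started at the origin, produce a point within $\sqrt2\,q^{2N}\|s_\star\|$ of $x_\star$. This is a rate of $q$ per call.

**Theorem 9.** *Let $\sigma\in(0,1)$ and*
$$\bar q=\frac{q+\vartheta}{1+q\vartheta}.$$
*Consider any deterministic method that makes $k$ $\sigma$-approximate calls and returns a point $\hat x$. It may choose the functions, step sizes and warm starts adaptively. For $d\ge4k+7$, there are an instance as above, with solution $s_\star\ne0$, and valid answers such that*
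$$\|\hat x-x_\star\|\ge\tfrac18(1-\bar q)(\bar q-\vartheta)^2\,\bar q^{\,k}\,\|s_\star\| .$$

**Corollary 10.** *For $p=2$, the bound (9) cannot be replaced by $\chi'N+C_0(1+\ln(1+\Gamma/\varepsilon))$, where $\chi'$ and $C_0$ depend only on $\sigma$, if either $\chi'<\chi$ or $C_0=0$. This remains true if Algorithm 1 is replaced by any deterministic method.*

*Proof.* Apply such a bound to the Peaceman–Rachford guarantee, with $\varepsilon=1$. Here $\ln\Gamma=4N\ln(1/q)+O(\ln N)$. By Theorem 9, at least $N\ln q/\ln\bar q-O(1)$ inexact iterations are needed. Letting $N\to\infty$ gives
$$\frac{\ln q}{\ln\bar q}\le\chi'+4C_0\ln(1/q).$$
Since $1-\bar q=(1-\vartheta)(1-q)/(1+q\vartheta)$, the limit $q\to1$ gives $\chi'\ge(1+\vartheta)/(1-\vartheta)=\chi$. As $q\to0$, the left side is unbounded, so $C_0>0$. ∎

### 5.2 Proof of Theorem 9

**The instance.** Let $n=k+3$, and let $S$ be the nilpotent shift on $\mathbb R^n$ with $S\mathbf e_j=\mathbf e_{j+1}$ for $j<n$. Put $\Theta=(S-\vartheta I)(I-\vartheta S)^{-1}$. This matrix is lower triangular with diagonal entries $-\vartheta$. Its norm is at most one, because
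$$\|(I-\vartheta S)\phi\|^2-\|(S-\vartheta I)\phi\|^2=(1-\vartheta^2)(\|\phi\|^2-\|S\phi\|^2)\ge0 .$$
On $\mathbb R^n\times\mathbb R^n$, define the symmetric contractions
$$T_1=\begin{pmatrix}0&\Theta^\top\\ \Theta&0\end{pmatrix},\qquad T_2=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix}.$$
Let $E_j$ be the subspace supported on the first $j$ coordinates of both blocks. Set
$$\zeta=(I-\vartheta S)^2(I-\bar qS)^{-1}\mathbf e_1,\qquad o=\big((I-q^2\Theta^2)\zeta,\ 0\big).$$
The identity $(I-\vartheta S)-q(S-\vartheta I)=(1+q\vartheta)(I-\bar qS)$ shows that the first block of $o$ is $(1+q\vartheta)\big((1-q\vartheta)\mathbf e_1+(q-\vartheta)\mathbf e_2\big)$. Thus $o\in E_2$.

For a symmetric contraction $T$ and a vector $o'$, let
$$\mathcal G(T,o')=\{(w+Tw+o',\ w-Tw-o')\ :\ w\in\mathbb R^{2n}\}.$$
In an eigenbasis of $T$, this is a product of lines with nonnegative, possibly infinite, slopes. It is therefore the subdifferential graph of a closed proper convex function.

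Let $\partial g_1$ have graph $\frac12\mathcal G(q^2T_1,0)$, and let $\partial g_2$ have graph $\frac12\mathcal G(T_2,o)$. Then $g_1$ is quadratic with Hessian spectrum in $[\mu,L]$, and $h_2=g_2$. By Section 2.1, the graph of $\partial h_1$ is $\mathcal G(T_1,0)$ with its two components multiplied by $\frac1{2(1+\mu)}$ and $\frac{1-\mu}2$.

For $w_\star=x_\star+u_\star$, the optimality conditions are $x_\star-u_\star=q^2T_1w_\star$ and $w_\star=q^2T_2T_1w_\star+o$. Their unique solution is $w_\star=(\zeta,0)$. Hence
$$\|s_\star\|\le\|\zeta\|\le\frac4{1-\bar q}.$$
The first block of $x_\star$ is $\zeta/2$, and its last coordinate is $\frac12(\bar q-\vartheta)^2\bar q^{\,k}$.

**The answers.** We claim that for $2\le j<n$, any call with $y,u\in E_j$ has a valid answer with $x,v\in E_{j+1}$.

On the graph of the subdifferential, criterion (6) reads $\|e_+\|\le\vartheta\|e_-\|$. Multiplying the two components of the graph by positive constants only rescales the step size and warm start. Exchanging the blocks turns $T_2$ into $T_1$. It thus suffices to treat $\mathcal G(T_1,o')$, with $o'\in E_2$ and an arbitrary $\lambda>0$.

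Take $w=((I-\vartheta S)\phi,\psi)$. Here $\phi$ is supported on the first $j$ coordinates, $\psi$ on the first $j+1$, and $\psi_{j+1}=\frac{\lambda-1}{\lambda+1}\phi_j$. The corresponding $x$ and $v$ lie in $E_{j+1}$. With $t=\frac{2\lambda}{\lambda+1}\phi_j$, their coordinates of index $j+1$ in the two blocks are
$$x_{j+1}=t\,(-\vartheta,\,1),\qquad \lambda v_{j+1}=t\,(-\vartheta,\,-1).$$

Let $\Pi_j$ project onto $E_j$. The map from the $2j$ free parameters to $\Pi_j(x+\lambda v)$ is affine, and its linear part is injective. Indeed, if $o'=0$ and $\Pi_j(x+\lambda v)=0$, then
$$0\le\lambda(\|w\|^2-\|T_1w\|^2)=\langle x,\lambda v\rangle=-\|\Pi_jx\|^2-(1-\vartheta^2)t^2 .$$
This forces $x=v=0$, and hence $w=0$.

We can therefore solve $\Pi_j(x+\lambda v)=y+\lambda u$. The resulting answer has $\|e_+\|=2\vartheta|t|$ and $\|e_-\|\ge2|t|$, which proves the claim.

**Arbitrary deterministic methods.** Embed the instance in $\mathbb R^d$ through a matrix $U$ with $2n$ orthonormal columns, replacing $T_i$ by $UT_iU^\top$ and $o$ by $Uo$. Initially, fix only the columns corresponding to $E_2$.

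At each call, fix the next column of each block, orthogonal to the earlier columns and to all warm starts received so far. If $E_j$ was fixed before this call, the warm start splits into a part in $UE_j$ and a part orthogonal to the entire final range of $U$. Answer the first part by the claim. Answer the second exactly, using the fact that $UT_iU^\top$ vanishes there. The combined answer satisfies (6) and does not depend on the columns still to be chosen.

After $k$ calls, two columns remain. Choose them orthogonal to the earlier columns, all warm starts and $\hat x$. These choices are possible because $d\ge2n+2k+1$. Then
$$\|\hat x-x_\star\|\ge\tfrac12(\bar q-\vartheta)^2\bar q^{\,k},$$
and the bound on $\|s_\star\|$ completes the proof. ∎

## 6. Conclusion

For the guarantees of Definition 2, every fixed-step splitting method has a counterpart that tolerates any fixed relative error below one. The target accuracy enters the extra cost only through one additive logarithm. With two calls per iteration, the best universal slowdown factor is exactly $\chi$.

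The transfer theorem does not cover exact methods with adaptive coefficients or bounds on residual norms. For objective values, it requires a bound against every comparison point. We have also not determined whether $1+p\rho$ is optimal for problem (1) when $p\ge3$.
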